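\documentclass[aps,onecolumn,amsmath,amssymb]{revtex4-1}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Pf}{\operatorname{Pf}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\T}{{\rm T}}
\newcommand{\ve}{\varepsilon}
\newenvironment{pf}{\par\noindent\textit{Proof.} }{\hfill$\square$\par\medskip}

\begin{document}

\title{A Nearly Optimal Error Bound for the Eigenvalue Distribution of Wishart Matrices whose Centered Gaussian Components are Arbitrarily Correlated}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X$ be a real $N\times p$ matrix with centered, jointly Gaussian components, and let $\delta$ be the operator norm of their covariance. We prove that the expected Wasserstein distance between the eigenvalue distribution of $XX^\T$ and the solution of the self-consistent (Dyson) equations is at most $C(1+p/N)\,\delta\log^3(2+\sigma^2/\delta)$. Here $\sigma^2$ is the larger of $\|\E XX^\T\|$ and $\|\E X^\T X\|$, and $C$ is an absolute constant. The covariance is arbitrary: no product form, decay of correlations or lower bound is assumed. For $p\asymp N$ and $\delta=O(1/N)$, the error is $O(N^{-1}\log^3N)$, which is optimal up to the logarithms. The bound extends to sums of independent multiples of fixed rank-one matrices, provided that their first and third moments vanish and $\delta$ also controls their fourth moments. This class includes sparse matrices with any variance profile. The proof rests on an inequality for two fermionic replicas and uses no stability estimate for the Dyson equations.
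\end{abstract}
\maketitle

\section{Introduction}

Wishart matrices $XX^\T$ describe sample covariances, communication channels and investment risk, and in most of these settings the components of $X$ are correlated. Mar\v{c}enko and Pastur found the limiting eigenvalue distribution for independent, identically distributed components \cite{MP}. Sengupta and Mitra \cite{SM}, and Burda, Jurkiewicz and Wac{\l}aw \cite{BJW}, derived self-consistent equations by Feynman diagrams for the case in which the covariance is a Kronecker product. Shinzato recovered these equations by replica analysis, proposed a belief propagation algorithm for matrices of finite size, and listed sparse inhomogeneous and correlated matrices as future work \cite{Shinzato}.

The same equations can be written for any covariance, and one would like to know how accurate they are at finite $N$. Errors of order nearly $1/N$ are known under structural assumptions. Alt, Erd\H{o}s and Kr\"uger treated independent components with a primitive variance profile \cite{Gram}. Ajanki, Erd\H{o}s and Kr\"uger \cite{MDE}, and Erd\H{o}s, Kr\"uger and Schr\"oder \cite{EKS}, treated correlated Hermitian matrices under a flatness condition and conditions on the decay of correlations. Fan, Ma, Paquette and Wang \cite{FMPW}, and Ma and Misiakiewicz \cite{MM}, treated independent columns with a common covariance on regular spectral domains.

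For an arbitrary Gaussian covariance of operator norm $\delta$, Bandeira, Boedihardjo and van Handel proved that the equations hold approximately whenever $\delta$ is small \cite{BBvH}; see \cite{BvH} for non-Gaussian matrices. When the spectrum has width of order one, their error is $\delta^{1/4}$, up to logarithms, for the support, and $\delta/\eta^5$ for the Green's function at distance $\eta$ from the real axis. In the usual scaling $\delta\asymp1/N$, these bounds stop far above the eigenvalue spacing.

We show that for centered matrices the rate $1/N$ holds on average over the spectrum, up to logarithms, without any structural assumption. More generally, when $p=O(N)$, the mean distance of an eigenvalue from its predicted position is at most $\delta$ times a logarithmic factor that does not depend on the dimension. The local laws cited above are pointwise in the energy, so they remain stronger where they apply.

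The proof bounds $\E|\det(XX^\T-z)|^2$ from above by its saddle-point value and then turns this one-sided bound into a two-sided one. Several ingredients come from earlier work. Fermionic replicas are standard in physics \cite{KM}. The passage from an upper bound on a polynomial to the distribution of its zeros goes back to Erd\H{o}s and Tur\'an \cite{ET}, and second moments of characteristic polynomials were recently used for non-Hermitian matrices in \cite{MR,HS}. Our normalization of the saddle point, and the $L^2$ bound that comes with it, follow \cite{MDE,QVE}. Splitting an interaction into a low-rank part and a small part is familiar for Ising models \cite{KLR}. The anticommutator argument in the Appendix is of the kind used in \cite{GS,HO,Chr}. What we add is an estimate of the replica integral that loses only the squared Hilbert--Schmidt norm of the interaction, times a logarithm, even when the saddle point is almost unstable.

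Section II defines the model and states the results. Section III proves the replica inequality, and Section IV deduces the bound on the eigenvalue distribution. Section V gives applications and a lower bound, and Section VI lists what remains open.

\section{Eigenvalue distributions and Green's functions}

\subsection{The model}

Throughout, $C$ denotes an absolute constant, $\|\cdot\|$ the operator norm, and $\|\cdot\|_2$ the Hilbert--Schmidt norm. We consider a finite sum
\begin{equation}\label{model}
X=\sum_k\xi_kB_k ,
\end{equation}
where the $B_k$ are deterministic real $N\times p$ matrices and the $\xi_k$ are independent real variables with mean $0$ and variance $1$. Each term is of one of two kinds:
\begin{itemize}
\item[(G)] $\xi_k$ is Gaussian and $B_k$ is arbitrary;
\item[(R)] $B_k$ has rank one, $\E\xi_k^3=0$ and $\E\xi_k^4<\infty$.
\end{itemize}
Every centered Gaussian matrix is a sum of terms of kind (G). Any scaling factor such as $1/\sqrt N$ is included in $X$. Let ${\rm Cov}X$ be the $Np\times Np$ matrix with entries $\E[X_{i\mu}X_{j\nu}]$, and put
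\begin{equation}
\delta=\max\Big\{\|{\rm Cov}X\|,\ \max_{k\text{ of kind (R)}}\|B_k\|^2\,\E\xi_k^4\Big\},\qquad
\sigma^2=\max\{\|\E XX^\T\|,\|\E X^\T X\|\}.
\end{equation}
We assume that $X$ is not identically zero, and write $n=N+p$. For a unit vector $x$ we have $\E|X^\T x|^2\le p\delta$, and similarly for $X$ in place of $X^\T$. Hence $\sigma^2\le n\delta$.

Let $\lambda_1\le\dots\le\lambda_N$ be the eigenvalues of $XX^\T$, and let $\rho_X$ be the probability measure giving mass $1/N$ to each of them.

\subsection{Results from previous studies}

For a general covariance, the self-consistent equations are
\begin{equation}\label{dyson}
Q_w=\big(zI_N+\E[XQ_uX^\T]\big)^{-1},\qquad
Q_u=\big(\E[X^\T Q_wX]-I_p\big)^{-1},\qquad
\frac1N\Tr Q_w=\int\frac{\rho(d\lambda)}{z-\lambda}.
\end{equation}
For a Kronecker covariance they reduce to those of \cite{SM,Shinzato}. To specify the relevant solution, set
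\[
A_k=\begin{pmatrix}0&B_k\\B_k^\T&0\end{pmatrix},\qquad H=\sum_k\xi_kA_k,\qquad \mathcal S(R)=\sum_kA_kRA_k .
\]
Let $X_{\rm free}$ and $H_{\rm free}$ be obtained by replacing the $\xi_k$ with free standard semicircular variables, whose trace we denote by $\tau$. We use the following facts \cite{HRS,BBvH}. For every complex $n\times n$ matrix $Z$ with $\im Z\succ0$, the equation
\begin{equation}\label{mde}
-G^{-1}=Z+\mathcal S(G)
\end{equation}
has exactly one solution with $\im G\succ0$, namely $G(Z)=({\rm id}\otimes\tau)(H_{\rm free}-Z)^{-1}$. In particular, $G$ is holomorphic and $\|G\|\le\|(\im Z)^{-1}\|$. Moreover, $\|H_{\rm free}\|\le2\sigma$.

We define $\rho$ as the spectral distribution of $X_{\rm free}X_{\rm free}^*$. It is supported in $[0,4\sigma^2]$ and has mean $N^{-1}\E\Tr XX^\T$. For a scalar $w$, uniqueness shows that $G(w)$ is block diagonal. Writing $G(w)={\rm diag}(-wQ_w,\,Q_u/w)$ gives (\ref{dyson}) with $z=w^2$.

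The saddle-point value of the logarithm of the determinant is
\[
\phi(Z)=-\log|\det G|+\tfrac12\re\Tr G\mathcal S(G).
\]
Differentiating (\ref{mde}) gives $d\phi=-\re\Tr(G\,dZ)$. Integrating from $w=i\infty$, we find that $\phi(w)$ is $n$ times the logarithmic potential of $H_{\rm free}$. Therefore
\begin{equation}\label{herm}
\log|\det(H-w)|-\phi(w)=\log|\det(XX^\T-w^2)|-N\!\int\log|\lambda-w^2|\,\rho(d\lambda),
\end{equation}
because the terms $(p-N)\log|w|$ cancel.

\subsection{Main results}

The Wasserstein distance $W_1$ between two probability measures on the line is the $L^1$ distance between their distribution functions.

\begin{theorem}\label{main}
For every matrix of the form (\ref{model}) whose terms are of kind (G) or (R),
\[
\E\,W_1(\rho_X,\rho)\le C\Big(1+\frac pN\Big)\,\delta\,\log^3\!\Big(2+\frac{\sigma^2}{\delta}\Big).
\]
\end{theorem}

We will deduce this from the following replica inequality.

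\begin{theorem}\label{rep}
Under the same assumptions, for every $w$ with $\im w>0$ and $z=w^2$,
\[
\log\E|\det(XX^\T-z)|^2\le2N\!\int\log|\lambda-z|\,\rho(d\lambda)
+C\,\frac{n\delta}{|z|}\,\log\Big(2+\frac{|w|+\sigma+\sqrt\delta}{\im w}\Big).
\]
\end{theorem}

\section{Replica analysis}

In this section we prove Theorem \ref{rep}. Fix $w$, and write
\[
\eta=\im w,\qquad \kappa=\frac{n\delta}{|w|^2},\qquad \mathcal L=\log\Big(2+\frac{|w|+\sigma+\sqrt\delta}{\eta}\Big)\ge1 .
\]
The definition of $\delta$ gives two equivalent bounds, valid for complex matrices $R$ and complex numbers $t_k$:
\begin{equation}\label{cov}
\sum_k|\Tr A_kR|^2\le2\delta\|R\|_2^2,\qquad \Big\|\sum_kt_kA_k\Big\|_2^2\le2\delta\sum_k|t_k|^2 .
\end{equation}

\subsection{Normalization of the saddle point}

Let $Z=w+i\Pi$, where $\Pi$ is real and positive semidefinite. By uniqueness, $G=G(Z)$ is symmetric, so $\re G$ and $P=\im G$ are real matrices. Put $R=P^{-1/2}(\re G)P^{-1/2}$ and $L_0=P^{1/2}(1+R^2)^{1/4}$. Then $G=L_0(R+i)(1+R^2)^{-1/2}L_0^\T$. Define
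\[
\Lambda=L_0L_0^\T\succeq\im G,\qquad L=\Lambda^{1/2}.
\]
Since $L^{-1}L_0$ is orthogonal, we have $G=LUL$, where $U$ is a symmetric unitary matrix with $\im U\succ0$. The matrix $\Lambda$ depends continuously on $\Pi$. We also define
\[
a_k=LA_kL,\qquad \mathcal B(R)=\sum_ka_kRa_k,\qquad
\Omega_1=\sum_{k,l}\Tr(a_ka_l)\,a_ka_l,\qquad \Omega=2\delta\Lambda^2+\Omega_1 .
\]

\begin{lemma}\label{saddle}
For every such $\Pi$, the following statements hold.
\begin{itemize}
\item[(i)] $L(\im Z)L\preceq1$, and hence $\im G\preceq\Lambda\preceq(\im Z)^{-1}$.
\item[(ii)] $\|\mathcal B(R)\|_2\le(1-\gamma)\|R\|_2$ for all $R$, where $\gamma=\eta^2/(\|Z\|+\sigma^2/\eta)^2$.
\item[(iii)] $\delta\sum_k\|\Lambda A_k\Lambda\|_2^2\le\delta\Tr\Lambda^2\le9\kappa$, and $\Tr\Omega\le36\kappa$.
\item[(iv)] $0\preceq\Omega_1\preceq\Omega\preceq(2\delta/\eta)(1+\sigma^2/\eta^2)\Lambda$.
\end{itemize}
\end{lemma}

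\begin{pf}
Multiplying (\ref{mde}) by $L$ on both sides gives
\begin{equation}\label{U}
-U^*=LZL+\mathcal B(U),\qquad \im U=L(\im Z)L+\mathcal B(\im U).
\end{equation}
Since $0\prec\im U\preceq1$, this proves (i).

Equation (\ref{mde}) gives $\im G\succeq\eta GG^*$ and $\|G^{-1}\|\le\|Z\|+\sigma^2/\eta$. Thus $\eta\Lambda\succeq\gamma$, and (\ref{U}) gives $\mathcal B(\im U)\preceq(1-\gamma)\im U$. The map $\mathcal B$ preserves positivity, and every Hermitian matrix lies between two multiples of $\im U$. Its spectral radius is therefore at most $1-\gamma$. Since $\mathcal B$ is self-adjoint, (ii) follows.

By (\ref{U}), $w\Lambda=-U^*-\mathcal B(U)-iL\Pi L$. Each term on the right has Hilbert--Schmidt norm at most $\sqrt n$, so $\delta\Tr\Lambda^2\le9\kappa$. Next, $\sum_k\|\Lambda A_k\Lambda\|_2^2=\Tr\Lambda\mathcal B(\Lambda)\le\Tr\Lambda^2$. By (\ref{cov}),
\[
\Tr\Omega_1=\sum_{k,l}(\Tr A_l\Lambda A_k\Lambda)^2\le2\delta\sum_k\|\Lambda A_k\Lambda\|_2^2 .
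\]
This proves (iii).

The Gram matrix $(\Tr a_ka_l)_{k,l}$ is positive semidefinite, with norm at most $2\delta\|\Lambda\|^2\le2\delta/\eta^2$. Also $\sum_ka_k^2=L\mathcal S(\Lambda)L\preceq(\sigma^2/\eta)\Lambda$ and $\Lambda^2\preceq\Lambda/\eta$. This proves (iv).
\end{pf}

The bound on $\Tr\Lambda^2$ is the step that needs $X$ to be centered. It shows that $\Omega$ is large in only $O(\kappa)$ directions. We now choose $\Pi$ so as to damp those directions. The absolute constant $\ve\in(0,1/8)$ will be fixed in Section III D.

\begin{lemma}\label{damp}
There is a choice of $\Pi$ for which $\|\Omega\|\le\ve^3$ and
\[
\log(1/\gamma)\le C_\ve\mathcal L,\qquad \phi(Z)\le\phi(w)+C_\ve\kappa\mathcal L,\qquad |\det(H-w)|\le|\det(H-Z)| .
\]
\end{lemma}

\begin{pf}
Let $b=4\delta(1+\sigma^2/\eta^2)/(\ve^3\eta)$. By Lemma \ref{saddle}(iv), the continuous map
\[
\Pi\mapsto L^{-1}(2\ve^{-3}\Omega-1)_+L^{-1}
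\]
sends $\{0\preceq\Pi\preceq b\}$ into itself. Here $L$ and $\Omega$ are computed from $\Pi$, and $(\cdot)_+$ denotes the positive part. Take a fixed point, which exists by Brouwer's theorem. Then $(2\ve^{-3}\Omega-1)_+=L\Pi L\preceq1$, so $\|\Omega\|\le\ve^3$. Moreover, ${\rm rank}\,\Pi\le2\ve^{-3}\Tr\Omega\le C_\ve\kappa$. The bound on $\gamma$ follows from $\|Z\|\le|w|+b$.

By Lemma \ref{saddle}(i),
\[
\phi(Z)-\phi(w)=\int_0^1\Tr[\Pi\im G(w+is\Pi)]\,ds\le\int_0^1\Tr[\Pi(\eta+s\Pi)^{-1}]\,ds\le({\rm rank}\,\Pi)\log(1+b/\eta).
\]
Finally, the derivative of $\log|\det(H-w-is\Pi)|$ with respect to $s$ is $\Tr[\Pi\im(H-w-is\Pi)^{-1}]\ge0$.
\end{pf}

From now on, $\Pi$ is this fixed point.

\subsection{Grassmann representation}

Let $\theta_1,\dots,\theta_{4n}$ be anticommuting variables, and let $\omega$ be the matrix with entries $\theta_i\theta_j$. For antisymmetric $4n\times4n$ matrices, write
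\[
(A,B)=\sum_{i<j}A_{ij}B_{ij},\qquad |A|^2=(\bar A,A)=\tfrac12\|A\|_2^2 .
\]
The Berezin integral satisfies $\int e^{(A,\omega)}=\Pf A$. If $A$ is invertible, the normalized integral obeys Wick's rule, and the mean of $\omega$ is $\Gamma=-A^{-1}$ \cite{FKT}.

For a tensor $T$ with four indices, let $\|T\|_{1|3}$ be the largest operator norm of a matrix obtained by grouping one index against the other three. Define $\|T\|_{2|2}$ in the same way, and let $\|T\|_*$ be the larger of the two.

Suppose that $T_{ijlm}$ is antisymmetric in $ij$ and in $lm$, and symmetric under exchange of these pairs. It acts on antisymmetric matrices by $(TA)_{ij}=\sum_{l<m}T_{ijlm}A_{lm}$, and $\|T\|$ denotes the norm of this action. Define the crossed tensor
\[
T^\times_{ijlm}=-T_{iljm}+T_{imjl}.
\]
For $T=E\otimes E$ we have $TA=E\,(E,A)$ and $T^\times A=EAE$. For a totally antisymmetric tensor $V$, put $V(\theta)=\sum_{i<j<l<m}V_{ijlm}\theta_i\theta_j\theta_l\theta_m$. Then
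\begin{equation}\label{fierz}
\tfrac12(\omega,T\omega)=(T+T^\times)(\theta),
\end{equation}
and the Wick-ordered form of $V(\theta)$ is
\begin{equation}\label{wick}
{:}V{:}_\Gamma=V(\theta)-(V\Gamma,\omega)+\tfrac12(\Gamma,V\Gamma).
\end{equation}

Let $e=\big(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\big)$. For a complex symmetric $n\times n$ matrix $S$, put $[S]=(e\otimes S)\oplus(e\otimes\bar S)$, so that $\Pf[S]=|\det S|^2$. Using the principal square root of $U$, define
\[
\tilde a_k=U^{1/2}a_kU^{1/2},\qquad J=[I_n],\qquad E_k=[\tilde a_k],\qquad D=\sum_kE_k\otimes E_k,\qquad K=D^\times .
\]
By (\ref{mde}),
\[
U^{1/2}L(H-Z)LU^{1/2}=I_n+\sum_k\tilde a_k^2+\sum_k\xi_k\tilde a_k .
\]
Since $KJ=-[\sum_k\tilde a_k^2]$, it follows that
\[
|\det G|^2|\det(H-Z)|^2=\int\exp\Big(J-KJ+\sum_k\xi_kE_k,\ \omega\Big),\qquad (J,KJ)=-2\re\Tr G\mathcal S(G).
\]

We now average over the $\xi_k$. A term of kind (G) gives $\exp\frac12(E_k,\omega)^2$. For a term of kind (R), write $A_k=xy^\T+yx^\T$ with $|x||y|=\|B_k\|$. Then $(E_k,\omega)$ is a sum of four terms, each a product of two linear forms in $\theta$ whose coefficient vectors have lengths $|Lx|$ and $|Ly|$. Its fifth power vanishes, so
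\[
\E\,e^{\xi_k(E_k,\omega)}=\exp\Big(\tfrac12(E_k,\omega)^2+\tfrac{\E\xi_k^4-3}{24}(E_k,\omega)^4\Big).
\]
The last term in the exponent is a number $q_k$ times a product of eight linear forms with unit coefficient vectors, where
\[
|q_k|\le2\,\E\xi_k^4\,(x^\T\Lambda x)^2(y^\T\Lambda y)^2\le2\delta|\Lambda x|^2|\Lambda y|^2\le\delta\|\Lambda A_k\Lambda\|_2^2 .
\]
Let $O$ be the sum of these terms of degree eight. By Lemma \ref{saddle}(iii), $\sum_k|q_k|\le9\kappa$. We have obtained the exact formula
\begin{equation}\label{exact}
e^{-2\phi(Z)}\,\E|\det(H-Z)|^2=\int\exp\Big((J,\omega)+\tfrac12(\omega,D\omega)-(KJ,\omega)+\tfrac12(J,KJ)+O\Big).
\end{equation}

\subsection{Collective modes and the remainder}

We have $E_k=\mathsf U((e\oplus e)\otimes a_k)\mathsf U$, with a unitary matrix $\mathsf U$ that does not depend on $k$. Thus $KA=\sum_kE_kAE_k$ is, up to unitary factors, the map $\mathcal B$ applied to each of the sixteen blocks of $A$. Hence $\|K\|\le1-\gamma$. The operator $K$ is complex symmetric, so it has a Takagi decomposition
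\[
K=\sum_rs_rF_r\otimes F_r,\qquad 0\le s_r\le1-\gamma,\qquad (\bar F_r,F_{r'})=\begin{cases}1&r=r',\\0&r\ne r'.\end{cases}
\]
Write $K=K_1+K_2$, where $K_1$ consists of the terms with $s_r>\ve$. Number these terms $r=1,\dots,r_0$. By (\ref{fierz}),
\begin{equation}\label{split}
\tfrac12(\omega,D\omega)=\tfrac12(\omega,K_1\omega)+V(\theta),\qquad V=K_2+Y,\qquad Y=D-K_1^\times .
\end{equation}
The tensor $V=(D-K_1)+(D-K_1)^\times$ is totally antisymmetric.

\begin{lemma}\label{small}
We have $\|V\|_*\le22\ve$ and $r_0+\|V\|_2^2\le C_\ve\kappa$. If $\Gamma$ is antisymmetric and $\|\Gamma\|\le2$, then $|Y\Gamma|^2+|(\Gamma,Y\Gamma)|\le C_\ve\kappa$.
\end{lemma}

\begin{pf}
Grouping one index of $D$ against the other three gives a matrix whose Gram matrix is $\sum_{k,l}\Tr(E_kE_l^*)E_kE_l^*$. This is unitarily equivalent to $4I_4\otimes\Omega_1$. Hence $\|D\|_{1|3}\le2\ve^{3/2}$ and $\|D\|_2^2=16\Tr\Omega_1$. Crossing increases each of these norms by a factor of at most two.

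The corresponding Gram matrix of $K$ is $2\sum_rs_r^2F_rF_r^*$. So passing from $K$ to $K_1$ increases neither norm, and
\begin{equation}\label{deloc}
\Big\|\sum_{r\le r_0}F_rF_r^*\Big\|\le\frac{\|K\|_{1|3}^2}{2\ve^2}\le8\ve,\qquad r_0\le\frac{\|K\|_2^2}{4\ve^2}\le C_\ve\kappa .
\end{equation}
It also follows that $\|V\|_{1|3}\le9\|D\|_{1|3}\le18\ve$ and $\|V\|_2\le9\|D\|_2$.

By (\ref{cov}) and the bound $2\delta\|\Lambda\|^2\le\|\Omega\|\le\ve^3$,
\begin{equation}\label{Ek}
\Big|\sum_kt_kE_k\Big|^2\le2\ve^3\sum_k|t_k|^2 .
\end{equation}
Thus $\|D\|\le2\ve^3$. Since $K_1^\times A=\sum_{r\le r_0}s_rF_rAF_r$, the Cauchy--Schwarz inequality and (\ref{deloc}) give $\|K_1^\times\|\le8\ve$. By total antisymmetry,
\[
\|V\|_{2|2}=2\|V\|\le2(\ve+2\ve^3+8\ve)\le22\ve .
\]

Now let $\|\Gamma\|\le2$. Then $(E_k,\Gamma)=\Tr a_kR$ for a matrix $R$ that does not depend on $k$ and has $\|R\|\le4$. Therefore
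\[
\sum_k|(E_k,\Gamma)|^2\le2\delta\|LRL\|_2^2\le32\,\delta\Tr\Lambda^2\le C\kappa .
\]
Together with (\ref{Ek}), this bounds $|(\Gamma,D\Gamma)|$ and $|D\Gamma|^2$ by $C\kappa$. The matrix $K_1^\times\Gamma$ has trace norm at most $4r_0$. It has operator norm at most $16\ve$, by (\ref{deloc}) and the identity $F_r^*F_r=\overline{F_rF_r^*}$. Hence $|(\Gamma,K_1^\times\Gamma)|$ and $|K_1^\times\Gamma|^2$ are at most $Cr_0$.
\end{pf}

The remainder is controlled by the following estimate, which is proved in the Appendix.

\begin{lemma}\label{fermi}
There are absolute constants $\ve_0>0$ and $C_0$ with the following property. Let $A$ and $R$ be antisymmetric, with $A$ invertible, and suppose that $\Gamma=-A^{-1}$ has norm at most $2$. Let $V$ be totally antisymmetric, with $\|V\|_*\le\ve_0$. Let $O$ be a sum, with coefficients $q_k$, of products of eight linear forms with unit coefficient vectors. Then
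\[
\Big|\int\exp\big((A,\omega)+{:}V{:}_\Gamma+(R,\omega-\Gamma)+O\big)\Big|\le12\,|\Pf A|\exp\Big(C_0\Big(\|V\|_2^2+|R|^2+\sum_k|q_k|\Big)\Big).
\]
\end{lemma}

\subsection{Evaluation of the replica integral}

Fix $\ve$ so that $22\ve\le\ve_0$ and $25(\ve/2+2C_0\ve^2)\le1/6$. By (\ref{split}), the exponent in (\ref{exact}) equals
\[
(J,\omega)+\tfrac12\sum_{r\le r_0}s_r(F_r,\omega-J)^2+\Psi,\qquad \Psi=V(\theta)-(K_2J,\omega)+\tfrac12(J,K_2J)+O .
\]
Let $h=\sum_{r\le r_0}\sqrt{s_r}\,y_rF_r$, where the $y_r$ are independent real standard Gaussian variables. The Hubbard--Stratonovich identity turns (\ref{exact}) into
\begin{equation}\label{HS}
e^{-2\phi(Z)}\,\E|\det(H-Z)|^2=\E_y\big[e^{-(h,J)}\,\mathcal I(J+h)\big],\qquad \mathcal I(A)=\int e^{(A,\omega)+\Psi}.
\end{equation}
We bound the integrand for each fixed $y$.

Write $A=J+h$ in the normal form $A=Q(\bigoplus_jt_je)Q^\T$, with $Q$ unitary and $t_j\ge0$. Put $\Sigma=\sum_j(t_j-1)^2$. The function $\mathcal I$ is a polynomial. By the maximum principle, we can replace every $t_j<1/2$ with a complex number of modulus $1/2$ in such a way that $|\mathcal I|$ does not decrease. Call the resulting values $t_j'$ and the resulting matrix $A'$. Put $\Gamma=-A'^{-1}$, so that $\|\Gamma\|\le2$.

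For all $t\ge0$,
\[
\log\max(t,\tfrac12)\le\tfrac12(t^2-1)-\tfrac16(t-1)^2 .
\]
This follows from $\log t\le t-1$ when $t\ge1/2$, and from $\log2>2/3$ otherwise. Since $\sum_j(t_j^2-1)=|A|^2-|J|^2=2\re(h,J)+|h|^2$, we obtain
\begin{equation}\label{slack}
|e^{-(h,J)}\Pf A'|\le\exp\big(\tfrac12|h|^2-\tfrac16\Sigma\big).
\end{equation}
The quantity $\Sigma$ also controls the difference $\Xi=\Gamma-\bar A$. Indeed, $\Xi=\bar Q(\bigoplus_j(1/t_j'-t_j)e)Q^*$ and $|1/t_j'-t_j|\le5|t_j-1|$, so
\begin{equation}\label{Xi}
|\Xi|^2\le25\Sigma .
\end{equation}

By orthonormality of the $F_r$, we have $K_2\bar h=0$. We may therefore replace $J$ with $\bar A=J+\bar h$ in the definition of $\Psi$. Using (\ref{wick}) and $V=K_2+Y$, we find
\[
\Psi={:}V{:}_\Gamma+(K_2\Xi+Y\Gamma,\ \omega-\Gamma)+O+\tfrac12(\Xi,K_2\Xi)+\tfrac12(\Gamma,Y\Gamma).
\]
Apply Lemma \ref{fermi} to $A'$, and use $\|K_2\|\le\ve$, Lemma \ref{small}, (\ref{slack}) and (\ref{Xi}). This gives
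\[
|e^{-(h,J)}\mathcal I(A)|\le12\exp\Big(\tfrac12|h|^2-\tfrac16\Sigma+\big(\tfrac\ve2+2C_0\ve^2\big)|\Xi|^2+C\kappa\Big)\le12\,e^{|h|^2/2+C\kappa}.
\]
The remaining Gaussian integral is
\[
\E_y\,e^{|h|^2/2}=\prod_{r\le r_0}(1-s_r)^{-1/2}\le\gamma^{-r_0/2}\le e^{C\kappa\mathcal L}.
\]
Thus the small gap $\gamma$ enters only through its logarithm. By (\ref{HS}) and Lemma \ref{damp},
\[
\log\E|\det(H-w)|^2\le2\phi(w)+C\kappa\mathcal L+\log12 .
\]

To remove the last term, apply this inequality to the direct sum of $m$ independent copies of $X$. That matrix has the same $\delta$, $\sigma$ and $\rho$, and every term except $\log12$ is multiplied by $m$. Divide by $m$ and let $m\to\infty$. In view of (\ref{herm}), this proves Theorem \ref{rep}.

\section{From the replica inequality to the eigenvalue distribution}

We now prove Theorem \ref{main}. By scaling, assume that $\sigma=1$, so that $n\delta\ge1$. Since $W_1$ is at most the sum of the two means, $\E W_1\le2$, and we may assume that $\delta\le1$. Put $\ell=\log(2+1/\delta)$ and
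\[
\Delta(\lambda)=N(\rho_X-\rho)((\lambda,\infty)),\qquad f(z)=\int_0^\infty\frac{\Delta(\lambda)}{\lambda-z}\,d\lambda,\qquad u=\re f .
\]
Then $\int|\Delta|=NW_1(\rho_X,\rho)$, and $u(w^2)$ is the quantity in (\ref{herm}). Let $\mathcal E(z)$ be the last term in Theorem \ref{rep}, so that $\E e^{2u}\le e^{\mathcal E}$. Jensen's inequality, applied to $e^{2u}$ and to $e^{2u_+}\le1+e^{2u}$, gives
\begin{equation}\label{jensen}
\E u\le\tfrac12\mathcal E,\qquad \E|u|=2\E u_+-\E u\le\mathcal E+1-\E u .
\end{equation}

\subsection{A bound far from the spectrum}

Let
\[
F(w)=f(w^2)=\int_{-\infty}^\infty\frac{{\rm sgn}(x)\Delta(x^2)}{x-w}\,dx .
\]
The numerator is odd, and $\E\|X\|^3<\infty$. Expanding $(x-w)^{-1}$ to second order in $x/w$ shows that $\E F(w)=O(|w|^{-2})$ in $\im w\ge1$. By Cauchy's theorem, the integral of $\re\E F(x+i)$ over the real line vanishes. By (\ref{jensen}), its positive part has integral at most $Cn\delta$, so the same holds for its absolute value. The Schwarz formula for the half-plane then gives $|\E F(w)|\le Cn\delta$ for $\im w\ge2$.

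By (\ref{jensen}) again, $\E|\re F|\le Cn\delta$ on the circle $|w-12i|=10$. At its center, $F(12i)=f(-144)$ is real. The Schwarz formula for this disc, evaluated at the interior point $w=4+4i$, gives
\begin{equation}\label{anchor}
\E|f(32i)|\le Cn\delta .
\end{equation}

\subsection{A bound near the real axis}

For $z=x+i\delta$ we have $\im w\ge\delta/(2|w|)$, and hence
\[
\mathcal E(x+i\delta)\le Cn\delta\,\frac{\ell+\log(1+|x|)}{|x|+\delta}.
\]
In the half-plane $\im z\ge\delta$, the function $f$ is bounded by the integrable random variable $\delta^{-1}\int|\Delta|$. The Poisson kernel of this half-plane at $32i$ is comparable to $(1+x^2)^{-1}$. Integrate the second bound in (\ref{jensen}) against that kernel. The term $-\E u$ contributes $-\E u(32i)$, so (\ref{anchor}) gives
\begin{equation}\label{L1}
\int\frac{\E|u(x+i\delta)|}{1+x^2}\,dx\le Cn\delta\,\ell^2 .
\end{equation}
Together with Theorem \ref{rep}, this also shows that the annealed and quenched averages of $\log|\det(XX^\T-z)|^2$ differ by at most $Cn\delta\ell^2$ in the same weighted norm.

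The Schwarz formula now reads
\[
f(\lambda+2i\delta)-f(32i)=\frac1{\pi i}\int u(x+i\delta)\Big[\frac1{x-\lambda-i\delta}-\frac1{x+i\delta-32i}\Big]dx .
\]
The integral of the modulus of the bracket over $0\le\lambda\le4$ is at most $C\ell/(1+x^2)$. By (\ref{anchor}) and (\ref{L1}),
\[
\int_0^4\E|f(\lambda+2i\delta)|\,d\lambda\le Cn\delta\,\ell^3 .
\]

\subsection{Removal of the smoothing}

The function $\pi^{-1}\im f(\lambda+2i\delta)$ is the convolution of $\Delta$ with the Cauchy density $P_{2\delta}$ of width $2\delta$. We have $|\Delta|\le N$, and the total variation of $\Delta$ is at most $2N$. Therefore
\[
\int_0^4|\Delta-P_{2\delta}*\Delta|\,d\lambda\le2N\!\int P_{2\delta}(t)\min(|t|,4)\,dt\le CN\delta\,\ell .
\]
It follows that $\E\int_0^4|\Delta|\le Cn\delta\ell^3$.

For $\lambda>4$ we have $\Delta\ge0$, since $\rho$ is supported in $[0,4]$. Moreover, $\E\int_0^\infty\Delta=0$, since the first moments agree. Hence $\E\int_4^\infty|\Delta|\le\E\int_0^4|\Delta|$. Dividing by $N$ completes the proof of Theorem \ref{main}.

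\section{Applications and sharpness}

\subsection{Eigenvalue positions and Green's functions}

Write $\mathcal R=n\delta\log^3(2+\sigma^2/\delta)$. Let $\bar\lambda_j$ be the average of the quantile function of $\rho$ over $((j-1)/N,j/N)$. Since $W_1$ is also the $L^1$ distance between quantile functions, Theorem \ref{main} gives
\[
\E\sum_{j=1}^N|\lambda_j-\bar\lambda_j|\le C\mathcal R .
\]
Similarly, for a Lipschitz function $g$,
\[
\E\Big|\Tr g(XX^\T)-N\!\int g\,d\rho\Big|\le C\mathcal R\,{\rm Lip}(g).
\]
This covers the regularized inverse moments $(\lambda+r)^{-1}$ and $(\lambda+r)^{-2}$, with $r>0$, that arise in portfolio optimization.

For $z=\lambda+i\eta$, we have $f'(z)=\Tr(z-XX^\T)^{-1}-\Tr Q_w$ and $|f'(z)|\le\pi\eta^{-1}(P_\eta*|\Delta|)(\lambda)$. Apply the Hardy--Littlewood maximal inequality to $\E|\Delta|$. For every $t>0$, outside a deterministic set of $\lambda$ of Lebesgue measure at most $C\mathcal R/t$,
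\[
\E\Big|\frac1N\Tr(z-XX^\T)^{-1}-\frac1N\Tr Q_w\Big|\le\frac t{N\eta}\qquad\text{for all }\eta>0 .
\]
When $p=O(N)$ and $\delta=O(1/N)$, we have $\mathcal R=O(\log^3N)$. The averaged local law then holds at most energies, with the optimal error up to logarithms.

\subsection{Kronecker and sparse matrices}

If every $B_k$ has a single nonzero column, the condition $\E\xi_k^3=0$ can be dropped from both theorems. In that case the columns of $X$ are independent, and $|\det(XX^\T-z)|^2$ is an even polynomial of degree at most four in each of them. The second and fourth moments of a column do not involve the $\E\xi_k^3$. So multiplying the $\xi_k$ by independent random signs changes neither side of Theorem \ref{rep}, and Section IV applies as written.

The three cases of \cite{Shinzato} are realized by $X=M^{1/2}(\xi_{i\mu})\Theta^{1/2}/\sqrt N$, with independent standardized $\xi_{i\mu}$. Here $\delta\le\|M\|\|\Theta\|\max\E\xi_{i\mu}^4/N$. Theorem \ref{main} applies if the third moments vanish or if $\Theta$ is diagonal.

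For sparse matrices, suppose that the components are independent, centered and bounded by $d^{-1/2}$, with $d\ge2$, $p=O(N)$ and $\sigma=O(1)$. Then $\delta\le1/d$, and $\E W_1=O(d^{-1}\log^3d)$ for every variance profile, uniformly in $N$. If the third moments vanish, the same bound holds after multiplying $X$ on both sides by deterministic square matrices of bounded norm, which makes the components correlated.

\subsection{Belief propagation}

The algorithm of \cite{Shinzato} solves the equations
\[
\chi_{wi}=\Big(z+\sum_\mu X_{i\mu}^2\chi_{u\mu}\Big)^{-1},\qquad \chi_{u\mu}=\Big(\sum_iX_{i\mu}^2\chi_{wi}-1\Big)^{-1}.
\]
These are the equations (\ref{dyson}) for a matrix with the given magnitudes $|X_{i\mu}|$ and independent uniform signs. Suppose that the signs of $X$ are independent and uniform conditionally on the magnitudes, which may have any joint law. Theorem \ref{main} then applies conditionally, with $\delta=\max X_{i\mu}^2$. It bounds the expected error of the algorithm's solution by $C(1+p/N)\,\delta\log^3n$.

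Some assumption on the signs is necessary. Take an $N/2\times p$ matrix of independent signs divided by $\sqrt N$, with $p\ge N$, and repeat each row twice. The covariance is a Kronecker product, and at least half of the eigenvalues vanish. The algorithm sees only $X_{i\mu}^2=1/N$, so it returns the Mar\v{c}enko--Pastur law, which has no atom.

\subsection{A lower bound}

Let $p=N$, and let $X$ be block diagonal, with $d\times d$ blocks of independent Gaussian components of variance $1/d$. Then $\sigma=1$, $\delta=1/d$, and $\rho$ is the Mar\v{c}enko--Pastur law, whose second moment is $2$. Wick's formula gives $N^{-1}\E\Tr(XX^\T)^2=2+1/d$, and therefore
\[
\frac2N\int_0^\infty\lambda\,\E\Delta(\lambda)\,d\lambda=\frac1d .
\]
The norm of a block exceeds $2+t$ with probability at most $e^{-dt^2/2}$. So there is an absolute constant $R_0$ such that the range $\lambda>R_0$ contributes at most $1/(2d)$. It follows that $\E W_1\ge\delta/(4R_0)$, for every $d$ and every number of blocks. The dependence on $\delta$ in Theorem \ref{main} is thus optimal up to the logarithmic factor.

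\section{Summary and future work}

For a centered Gaussian matrix with any covariance and $p=O(N)$, the self-consistent equations locate the eigenvalues of $XX^\T$, on average, to within the norm of the covariance times a logarithmic factor. The same holds for the non-Gaussian matrices of Section II A, with the parameter $\delta$ defined there. The equations may be arbitrarily close to instability, because the gap of the saddle point enters the replica integral only through its logarithm.

Three questions remain open here. Our estimate is an average over the spectrum, and it does not give the optimal bound at a prescribed energy; that would seem to need a matching lower bound on the determinant. For the same reason, we do not control the smallest eigenvalue or the unregularized inverse moments. Finally, we do not know the correct power of the logarithm.

\appendix
\section{Proof of Lemma \ref{fermi}}

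Let $c_i^*$ and $c_i$, for $1\le i\le4n$, be fermionic creation and annihilation operators, with vacuum $|0\rangle$. Let $P_m$ be the projection onto states with at most $m$ particles. A \emph{monomial} with kernel $T$ is an operator
\[
\hat T=\sum T_{i_1\dots i_d}\,c^*_{i_1}\cdots c^*_{i_s}c_{i_{s+1}}\cdots c_{i_d}.
\]
We first prove that
\begin{equation}\label{car}
\|P_m\hat TP_m\|\le\sqrt m\,\|T\|_2\quad(d=2),\qquad
\|P_m\hat TP_m\|\le C\big(\sqrt m\,\|T\|_2+m\|T\|_*\big)\quad(d=4).
\end{equation}

Taking the adjoint if necessary, write $\hat T=\sum_j\tau_jc_j$, where the $\tau_j$ are monomials of degree $d-1$. For unit vectors $\varphi$ and $\psi$ in the range of $P_m$, we have $\sum_j\|c_j\psi\|^2\le m$. Hence
\begin{equation}\label{anti}
|\langle\varphi,\hat T\psi\rangle|^2\le m\sum_j\|\tau_j^*\varphi\|^2\le m\Big\langle\varphi,\sum_j(\tau_j\tau_j^*+\tau_j^*\tau_j)\varphi\Big\rangle .
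\end{equation}
For $d=2$, the sum of anticommutators is $\|T\|_2^2$, which proves the first bound.

For $d=4$, put both products in normal order. The two terms of degree six cancel, because $\tau_j$ has odd degree. A bounded number of monomials remain. Up to sign and the order of the indices, their kernels are contractions of $T$ with $\bar T$ along four, three or two indices.

A contraction along four indices is a number of modulus at most $\|T\|_2^2$. A contraction along three indices is a matrix of trace norm at most $\|T\|_2^2$. By the singular value decomposition, its monomial has norm at most $\|T\|_2^2$.

A contraction along two indices has the form $S_{ijlq}=\sum_{a,b}T'_{ijab}T''_{lqab}$, where $T'$ and $T''$ are $T$ and $\bar T$ with permuted indices. We claim that
\begin{equation}\label{square}
\|S\|_2\le\|T\|_*\|T\|_2,\qquad \|S\|_*\le\|T\|_*^2 .
\end{equation}
In the grouping $ij|lq$, the tensor $S$ is a product of two matrices. This gives the first bound, and the second bound for that grouping. If we first contract one index of $S$ with a unit vector, the same product has Hilbert--Schmidt norm at most $\|T\|_{1|3}\|T\|_{2|2}$. This bounds $\|S\|_{1|3}$. In the grouping $il|jq$, we have $S=\sum_{a,b}T'_{ab}\otimes T''_{ab}$, where $T'_{ab}$ is the matrix $(T'_{ijab})_{ij}$, and similarly for $T''$. Its norm is at most
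\[
\Big\|\sum_{a,b}T'_{ab}T'^{*}_{ab}\Big\|^{1/2}\,\Big\|\sum_{a,b}T''^{*}_{ab}T''_{ab}\Big\|^{1/2}\le\|T\|_{1|3}^2 .
\]
The grouping $iq|jl$ is treated in the same way. This proves (\ref{square}).

Now fix $\alpha_2,\alpha_*>0$. Let $\beta$ be the supremum of $\|P_m\hat TP_m\|$ over quartic monomials with $\|T\|_2\le\alpha_2$ and $\|T\|_*\le\alpha_*$. It is finite, since the space is finite-dimensional. By (\ref{square}), each kernel $S/\alpha_*$ belongs to the same class. Thus (\ref{anti}) gives
\[
\beta^2\le Cm(\alpha_2^2+\alpha_*\beta),
\]
which implies the second bound in (\ref{car}).

To prove the lemma, represent $\theta_i$ by the operator $c_i^*+\sum_j\Gamma_{ij}c_j$. These operators anticommute, since $\Gamma$ is antisymmetric, and their vacuum two-point function is $\Gamma$. By Wick's theorem, the vacuum expectation of any polynomial in them equals its integral against $e^{(A,\omega)}/\Pf A$. Also, ${:}V{:}_\Gamma$ and $(R,\omega-\Gamma)$ are represented by normally ordered products. Each is a sum of at most sixteen monomials, whose kernels are obtained from $V$ or $R$ by applying $\Gamma$ to some indices. Since $\|\Gamma\|\le2$, this increases the norms of the kernels by a bounded factor. A linear form with a unit coefficient vector is represented by an operator of norm at most $3$.

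Let $\mathcal H$ represent ${:}V{:}_\Gamma+(R,\omega-\Gamma)+O$. It changes the particle number by at most eight. By (\ref{car}), for $k\ge1$,
\[
|\langle0|\mathcal H^k|0\rangle|^{1/k}\le\|P_{8k}\mathcal HP_{8k}\|\le C_1\sqrt k\,(\|V\|_2+|R|)+C_1k\|V\|_*+3^8\sum_l|q_l| ,
\]
with an absolute constant $C_1$. Choose $\ve_0=1/(12C_1)$. The right side is then at most $x+k/6$, where
\[
x=3C_1^2(\|V\|_2+|R|)^2+3^8\sum_l|q_l| .
\]
Using $(x+k/6)^k\le(2x)^k+(k/3)^k$ and $k^k\le k!\exp(k)$, we conclude that
\[
|\langle0|\exp\mathcal H|0\rangle|\le\exp(2x)+\sum_{k\ge1}\Big(\frac{\exp(1)}3\Big)^k\le12\exp(2x).
\]
This proves Lemma \ref{fermi}.

\begin{thebibliography}{99}
\bibitem{MP} V. A. Mar\v{c}enko and L. A. Pastur, Math. USSR-Sb. \textbf{1}, 457 (1967).
\bibitem{SM} A. M. Sengupta and P. P. Mitra, Phys. Rev. E \textbf{60}, 3389 (1999).
\bibitem{BJW} Z. Burda, J. Jurkiewicz and B. Wac{\l}aw, Phys. Rev. E \textbf{71}, 026111 (2005).
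\bibitem{Shinzato} T. Shinzato, Asymptotic eigenvalue distribution of Wishart matrices whose components are not independently and identically distributed, arXiv:1605.06840.
\bibitem{Gram} J. Alt, L. Erd\H{o}s and T. Kr\"uger, Local law for random Gram matrices, arXiv:1606.07353.
\bibitem{MDE} O. Ajanki, L. Erd\H{o}s and T. Kr\"uger, Stability of the matrix Dyson equation and random matrices with correlations, Probab. Theory Relat. Fields \textbf{173}, 293 (2019).
\bibitem{EKS} L. Erd\H{o}s, T. Kr\"uger and D. Schr\"oder, Random matrices with slow correlation decay, Forum Math. Sigma \textbf{7}, e8 (2019).
\bibitem{FMPW} Z. Fan, R. Ma, E. Paquette and Z. Wang, Anisotropic local law for non-separable sample covariance matrices, arXiv:2602.17960.
\bibitem{MM} R. Ma and T. Misiakiewicz, The anisotropic local law for sample covariance matrices under quadratic-form concentration, arXiv:2609.09440.
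\bibitem{BBvH} A. S. Bandeira, M. T. Boedihardjo and R. van Handel, Matrix concentration inequalities and free probability, Invent. Math. \textbf{234}, 419 (2023).
\bibitem{BvH} T. Brailovskaya and R. van Handel, Universality and sharp matrix concentration inequalities, Geom. Funct. Anal. \textbf{34} (2024).
\bibitem{KM} A. Kamenev and M. M\'ezard, J. Phys. A \textbf{32}, 4373 (1999).
\bibitem{ET} P. Erd\H{o}s and P. Tur\'an, On the distribution of roots of polynomials, Ann. Math. \textbf{51}, 105 (1950).
\bibitem{MR} S. Mohanty and A. Rajaraman, Eigenvalue bounds for random matrices via zerofreeness, preprint (2025).
\bibitem{HS} Y. Han and Z. Song, A new second-moment method for spectral measures of inhomogeneous non-Hermitian random matrices, arXiv:2611.25547.
\bibitem{QVE} O. Ajanki, L. Erd\H{o}s and T. Kr\"uger, Quadratic vector equations on complex upper half-plane, Mem. Amer. Math. Soc. \textbf{261} (2019).
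\bibitem{KLR} F. Koehler, H. Lee and A. Risteski, Sampling approximately low-rank Ising models: MCMC meets variational methods, in \textit{Proceedings of COLT} (2022).
\bibitem{GS} G. M. Graf and J. P. Solovej, Rev. Math. Phys. \textbf{6}, 977 (1994).
\bibitem{HO} M. B. Hastings and R. O'Donnell, Optimizing strongly interacting fermionic Hamiltonians, in \textit{Proceedings of STOC} (2022).
\bibitem{Chr} M. R. Christiansen, Hilbert--Schmidt estimates for fermionic 2-body operators, Commun. Math. Phys. \textbf{405} (2024).
\bibitem{HRS} J. W. Helton, R. Rashidi Far and R. Speicher, Operator-valued semicircular elements: solving a quadratic matrix equation with positivity constraints, Int. Math. Res. Not. (2007).
\bibitem{FKT} J. Feldman, H. Kn\"orrer and E. Trubowitz, \textit{Fermionic Functional Integrals and the Renormalization Group} (American Mathematical Society, 2002).
\end{thebibliography}

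\end{document}
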